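# When to Refresh Content Promotion under the Diffusion Effect

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** In the online Bass diffusion model of Lin et al. (2022), a platform divides its promotion capacity among competing pieces of content and keeps the division fixed over a planning window. We ask what the platform would do if it could change the division at any moment, and how many changes it needs. **Methodology:** We study the model in continuous time, with a fixed set of $n$ candidates, known positive coefficients, no decay of word of mouth, and total adoption at time $L$ as the objective. The analysis rests on a linear differential equation satisfied by the marginal rewards. **Results:** The optimal policy is unique and consists of finitely many static phases, whose promotion probabilities are explicit given the set being promoted. The largest possible number of phases is exactly $2\lfloor (n+1)^2/4\rfloor-1$. For imitative coefficients at most $\bar q$ and unrestricted $n$, we determine the exact worst-case ratio between dynamic and static promotion, which grows as $e^{-1}\ln(\bar qL)$. For $\bar qL\ge1$ and small $\epsilon$, $\Theta(\ln(1+\bar qL)/\sqrt\epsilon)$ phases are necessary and sufficient to guarantee a fraction $1-\epsilon$ of the optimum. Equally long windows need $\Omega(\bar qL/\sqrt\epsilon)$. **Managerial Implications:** In this model, static promotion is optimal between finitely many well-chosen refresh times. Viral content may have to be promoted, left to spread, and promoted again. A calendar whose windows lengthen geometrically is nearly optimal for every candidate set.

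**Key words:** Online Content, Diffusion Modelling, Dynamic Promotion, Optimal Control, Static Policies

## 1. Introduction

Content gains users through promotion by the platform and through sharing by earlier adopters. Lin et al. (2022) combine the two effects in the online Bass diffusion model (OBM). Their candidate generation and promotion problem selects a set of content and assigns each member one promotion probability for an entire window. They hold the probabilities fixed for operational reasons, and their experiments show that performance depends on how often the problem is solved again.

Timing matters because an early adopter has longer to recruit others, and this advantage differs across content. It also matters because content keeps spreading when it is not promoted.

**Example 1 (Seed, wait, and finish).** Suppose that a viral video competes with one that is rarely shared. The platform can seed the viral video, give its capacity to the other while word of mouth works, and return to the viral video to reach the remaining users. This schedule is the unique optimum of the two-content instance in Theorem 2.

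With many pieces of content, such interruptions interact. Pausing one video raises the share of the others, which may in turn justify further pauses. An optimal policy could conceivably vary continuously or switch infinitely often. This leads to our question:

> *How many times does an optimal promotion policy change, and how much is lost by changing it less often?*

### 1.1. Contribution and Organization

Except for Proposition 1, our results concern the continuous-time model of Section 3, which has a fixed candidate set and no decay of word of mouth.

- **The optimal policy is piecewise static.** Among all measurable policies, the optimum is unique and has finitely many constant phases. Within a phase, the probabilities depend only on the coefficients of the content being promoted. The $j$-th least viral content is promoted in at most $j$ separate intervals (Theorem 1).
- **The exact number of phases.** With $n$ candidates, the optimum has at most $2\lfloor(n+1)^2/4\rfloor-1$ phases, and paused content is resumed at most $\lfloor n^2/4\rfloor$ times in total. For every $n\ge2$, one instance attains both bounds (Theorem 2).
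- **The exact price of static promotion.** Over all candidate sets with imitative coefficients at most $\bar q$, the worst ratio of dynamic to static reward is an explicit function $\Gamma(\bar qL)$, which grows as $e^{-1}\ln(\bar qL)$ (Theorem 3). The same growth holds in the original discrete-time model when each content's two coefficients sum to at most $1/2$ (Proposition 1).
- **A refresh calendar of optimal order.** For $\bar qL\ge1$, a fixed calendar with $r$ windows loses at most a fraction $h^2$ of the optimum, where $h=\ln(1+\bar qL)/r$. For $h\le1$, there is an instance on which every policy with $r$ phases loses at least $h^2/26$ (Theorem 4).

Section 2 reviews related work, and Section 3 presents the model. Section 4 characterizes the optimum, Section 5 treats limited refreshing, and Section 6 concludes. All proofs are in the appendix.

## 2. Literature Review

Our starting point is the working paper of Lin et al. (2022). For constant probabilities, it proves that adoption is concave and that all promoted content has the same marginal reward. Our Lemma 1 is the dynamic counterpart of these facts. The journal version (Lin et al. 2024) also works in discrete time, and concentrates on hardness, candidate selection and estimation. Rizoiu and Xie (2017) compare promotion schedules for individual videos in a Hawkes-process model.

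Optimal advertising for a single product is a classical subject. Horsky and Simon (1983) let advertising act on the innovative coefficient of the Bass (1969) model, as the OBM does. Dockner and Jørgensen (1988) treat more general diffusion models, and Fibich and Golan (2025) treat networks. Sethi (1973) obtains singular controls in the Vidale–Wolfe model. In our problem, the difficulty comes from many products sharing one capacity at every instant.

Three papers are closest to our structural results. Wang et al. (2026) allocate traffic among creators with Bass-type growth. They find a balanced phase that equalizes marginal values, preceded in the two-creator case by at most one reversal of priority. In their model, traffic multiplies the entire growth rate, so a creator without traffic stands still. In the OBM, unpromoted content keeps spreading, and this is what produces repeated pauses.

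Bertsimas et al. (2026) study fluid restless bandits with affine or quadratic dynamics. They compute extremals with finitely many switches, and point out that neither finiteness nor optimality is guaranteed in general (see also Zelikin and Borisov 1994). We prove both for the OBM and find the exact bound. Eshghi et al. (2017) bound the number of advertising switches for linear opinion dynamics, where the controls they characterize are bang-bang. Our dynamics are nonlinear, and our optimum can split its capacity.

We borrow three ideas from elsewhere. The construction in Theorem 2 uses a common-tangent argument, as in ironing (Myerson 1981). The function $\Gamma$ is the normalizing integral of Shtarkov (1987) for truncated exponential densities. Geometric time grids are standard in scheduling (Hall et al. 1997).

## 3. The Dynamic Promotion Model

### 3.1. Formulation

Let $V$ be a set of $n$ candidates. Content $v$ has innovative coefficient $p_v>0$, imitative coefficient $q_v>0$, and initial adoption fraction $y_v(0)\in[0,1)$. A *policy* is a measurable map $\boldsymbol x$ on $[0,L]$ with $x_v(t)\ge0$ and $\sum_vx_v(t)=1$. We identify policies that agree almost everywhere (a.e.). Adoption follows

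$$\dot y_v=(p_vx_v+q_vy_v)(1-y_v).\tag{1}$$

The recursion of Lin et al. (2022), divided by the market size, is the unit-step Euler scheme of (1).

The reward is $R(\boldsymbol x)=\sum_v\big(y_v(L)-y_v^\circ(L)\big)$, where $y_v^\circ$ is the trajectory without promotion. Maximizing $R$ is equivalent to maximizing total adoption. We write OPT for the maximum.

A *phase* is a maximal interval on which a policy is constant. A *calendar* $\mathcal T$ is a partition of $[0,L]$ into windows $I_1,\dots,I_r$. We write $\mathrm{OPT}_{\mathcal T}$ for the best reward among policies that are constant on each window, and STAT when $r=1$.

Our upper bounds hold for every $V$. They therefore also apply when the platform first selects at most $K$ candidates for the whole horizon, since we may take $V$ to be the set selected by the dynamic optimum.

### 3.2. Marginal Rewards

Given a policy, let $s_v=1-y_v$ and define

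$$\mu_v(t)=p_vs_v(L)\exp\Big(q_v\int_t^Ls_v(\tau)\,d\tau\Big),\qquad \lambda(t)=\max_v\mu_v(t).\tag{2}$$

**Lemma 1 (Marginal rewards).**

*(i) If $x_v$ is replaced by any measurable $\tilde x_v:[0,L]\to[0,1]$, then*
$$\tilde y_v(L)-y_v(L)\le\int_0^L\mu_v\,(\tilde x_v-x_v)\,dt.$$

*(ii) There is a unique optimal policy. A policy is optimal if and only if, for a.e. $t$, $x_v(t)>0$ implies $\mu_v(t)=\lambda(t)$.*

*(iii) The function $\mu_v$ is positive, strictly decreasing and log-convex. It satisfies $\dot\mu_v=-q_vs_v\mu_v$ and, a.e.,*
$$\ddot\mu_v=-(q_v+p_vx_v)\,\dot\mu_v.\tag{3}$$

Equation (3) is linear and does not involve the adoption level. We say that a $C^1$ function $f$ with Lipschitz derivative has *rate* $\rho(t)$ if $\ddot f=-\rho\dot f$ a.e. Thus $\mu_v$ has rate $q_v+p_vx_v$.

For $q>0$, call $f$ *$q$-convex* (or *$q$-affine*, or *$q$-concave*) if it has that property as a function of $-e^{-qt}$. If $\dot f<0$ and $f$ has rate $\rho$, then

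$$\frac{d}{dt}\big(e^{qt}\dot f\big)=e^{qt}(\rho-q)\,|\dot f|.\tag{4}$$

Hence $f$ is $q$-convex where $\rho\ge q$ and $q$-concave where $\rho\le q$. In particular, $\mu_v$ is $q_v$-affine while $v$ is not promoted.

## 4. The Optimal Promotion Policy

### 4.1. Phases and Pauses

Let $\boldsymbol x$ be optimal. Let $C_v$ be the essential support of $x_v$, that is, the closed set of times in no neighborhood of which $x_v$ vanishes a.e. Put $A(t)=\{v:t\in C_v\}$.

If $C_v\ne\emptyset$, we call $\alpha_v=\min C_v$ the *launch* of $v$ and $\beta_v=\max C_v$ its *retirement*. A *pause* of $v$ is a connected component of $(\alpha_v,\beta_v)\setminus C_v$. It is an open interval with both endpoints in $C_v$. At this stage there could be infinitely many pauses.

**Lemma 2 (Equal rates).** *For a.e. $t$ there is a number $\theta(t)$ such that $\ddot\lambda(t)=-\theta(t)\dot\lambda(t)$ and $q_v+p_vx_v(t)=\theta(t)$ for all $v\in A(t)$.*

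Since the probabilities sum to one, the set $A(t)$ determines them. It remains to control how this set changes.

**Lemma 3 (Nested pauses).** *If $q_v\ge q_w$, then $C_v$ does not meet any pause of $w$. Consequently, any two pauses are disjoint or nested.*

**Lemma 4 (The cause of a pause).** *Let $(a,b)$ be a pause of $v$, and let $W=\{w:C_w\cap(a,b)\ne\emptyset\}$. Then $q_w<q_v$ for all $w\in W$, and*
$$\sum_{w\in W}\frac{q_v-q_w}{p_w}\ge1.\tag{5}$$
*Some member of $W$ is launched in $[a,b)$, and some member of $W$ is retired in $(a,b]$.*

The lemma says that a pause needs enough less viral content to displace $v$ completely. That content cannot all have been launched before the pause, or it would have displaced $v$ earlier. Each content is launched only once, so there are finitely many pauses.

**Theorem 1 (Piecewise static optimum).** *The optimal policy has the following properties.*

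*(i) It has finitely many phases. In a phase with promoted set $A$,*
$$x_v=\frac{\theta_A-q_v}{p_v}\quad(v\in A),\qquad\theta_A=\frac{1+\sum_{w\in A}q_w/p_w}{\sum_{w\in A}1/p_w},\tag{6}$$
*and $q_v(1-y_v(t))$ is the same for all $v\in A$.*

*(ii) Content $v$ has at most $|\{w:q_w<q_v\}|$ pauses. It has none if $\sum_w(q_v-q_w)_+/p_w<1$.*

*(iii) There are at most $\lfloor n^2/4\rfloor$ pauses in total, and at most $2\lfloor(n+1)^2/4\rfloor-1$ phases.*

The quantity $q_v(1-y_v)$ is the rate at which one adopter recruits others. Part (i) says that content promoted together has the same remaining word-of-mouth potential. If all $q_v$ are equal, part (ii) excludes pauses, and there are at most $2n-1$ phases.

### 4.2. Tightness

**Theorem 2 (Exact number of phases).** *For every $n\ge2$ and $L>0$, there is an instance whose optimal policy has exactly $\lfloor n^2/4\rfloor$ pauses and exactly $2\lfloor(n+1)^2/4\rfloor-1$ phases.*

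For $n=1,\dots,6$, the largest numbers of phases are therefore $1,3,7,11,17,23$. In the construction, half of the candidates are viral. Each remaining candidate takes over the platform once. Before each takeover the viral candidates leave one at a time, and afterwards they return in reverse order.

## 5. The Cost of Refreshing Less Often

The exact optimum can be intricate, but most of its phases need not matter. In this section, $\bar q$ is an upper bound on the imitative coefficients. Our guarantees also hold for total adoption, because adding the unpromoted adoptions to both rewards brings their ratio closer to one. Our lower-bound instances have no unpromoted adoptions.

**Lemma 5 (A certificate for any calendar).** *Let $\mu_v$ and $\lambda$ be given by (2) at a best policy for calendar $\mathcal T$, and let $B=\sum_j\max_v\int_{I_j}\mu_v\,dt$. Then*
$$\frac{\mathrm{OPT}}{\mathrm{OPT}_{\mathcal T}}\le\frac1B\int_0^L\lambda\,dt.$$

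**Lemma 6 (Linear instances).** *Fix $q_v,c_v>0$, and set $y_v(0)=0$ and $p_v=\delta c_ve^{-q_vL}$. As $\delta\to0$, uniformly over policies,*
$$R(\boldsymbol x)/\delta\to\sum_v\int_0^Lc_ve^{-q_vt}x_v(t)\,dt.$$

We call $c_ve^{-q_vt}$ the *kernel* of $v$. Log-convexity bounds each marginal reward from below by an exponential tangent, and Lemma 6 shows that exponentials occur in the limit. This is why the two lemmas give matching bounds.

### 5.1. Static Promotion

Let $f_\omega(t)=\omega e^{-\omega t}/(1-e^{-\omega})$, with $f_0=1$, and define

$$\Gamma(z)=\int_0^1\max_{0\le\omega\le z}f_\omega(t)\,dt.$$

**Theorem 3 (Price of static promotion).** *The supremum of $\mathrm{OPT}/\mathrm{STAT}$ over all instances with horizon $L$, $q_v\le\bar q$, and any number of candidates equals $\Gamma(\bar qL)$. Moreover, $\Gamma(z)=1+z/8+O(z^2)$ as $z\to0$, and for $z\ge1$,*
$$0\le\Gamma(z)-\big(1-e^{-1}+e^{-1}\ln z\big)\le1.$$

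The logarithmic growth does not depend on working in continuous time.

**Proposition 1 (Discrete time).** *Consider the $L$-period model*
$$y_{v,t}=y_{v,t-1}+(p_vx_{v,t}+q_vy_{v,t-1})(1-y_{v,t-1}),$$
*with $q_v\le\bar q\le1/2$ and $p_v+q_v\le1/2$. The supremum of $\mathrm{OPT}/\mathrm{STAT}$ over such instances differs from $\Gamma(L\ln(1+\bar q))$ by at most $3/2$.*

### 5.2. Refresh Calendars

**Theorem 4 (Price of $r$ phases).** *Let $\bar qL\ge1$ and $h=\ln(1+\bar qL)/r$. Consider instances with $q_v\le\bar q$ and any number of candidates.*

*(i) The calendar with endpoints $t_j=(e^{jh}-1)/\bar q$, $j=0,\dots,r$, satisfies $\mathrm{OPT}_{\mathcal T}\ge(1-h^2)\,\mathrm{OPT}$ on every instance.*

*(ii) If $h\le1$, there is an instance on which every policy with at most $r$ phases earns at most $(1-h^2/26)\,\mathrm{OPT}$, whatever its switching times.*

*(iii) For the calendar with $r$ equal windows, there is a two-content instance with $\mathrm{OPT}_{\mathcal T}\le\big(1-\min\{1,\bar qL/r\}^2/80\big)\,\mathrm{OPT}$.*

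**Corollary 1 (Number of refreshes).** *Let $\bar qL\ge1$, $0<\epsilon<1/104$ and $\Lambda=\ln(1+\bar qL)$. To guarantee $(1-\epsilon)\,\mathrm{OPT}$ on all these instances, $\lceil\Lambda/\sqrt\epsilon\rceil$ phases suffice and $\Lambda/\sqrt{26\epsilon}$ are necessary. With equal windows, $\bar qL/\sqrt{80\epsilon}$ are necessary.*

The calendar in part (i) depends only on $\bar q$, $L$ and $r$. In the worst case, tailoring the refresh times to the content saves only a constant factor. The guarantee assumes that the probabilities in all windows are chosen jointly for the horizon $L$. Part (iii) applies to any method that refreshes at equal intervals, including periodic re-solving of the static problem.

## 6. Conclusion

In the continuous-time OBM, optimal promotion is a finite sequence of static policies with nested pauses. We have found the largest possible length of this sequence, the exact worst-case cost of using one static policy, and the order of the number of refreshes needed for a given accuracy.

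These are worst-case statements. The instances behind Theorems 3 and 4 have very small innovative coefficients, and we make no claim about typical losses on a real platform. We also leave open two features that Lin et al. (2022) consider important: the decay of adopters' willingness to share, and the arrival of new content. With decay, equation (3) no longer holds, so a different argument is needed.

## Appendix A: Proofs in Section 3

*Proof of Lemma 1:* We omit the index $v$ where possible.

(iii) Differentiating (2) gives $\dot\mu=-qs\mu$. Since $s$ is positive and nonincreasing, $\mu$ is strictly decreasing and log-convex. By (1), $\dot s=-s(px+q-qs)$. Therefore
$$\ddot\mu=qs\mu(px+q-qs)+q^2s^2\mu=-(q+px)\dot\mu.$$

(i) The function $H=-\ln s$ satisfies $\dot H=px+q(1-e^{-H})$. Let $\xi=\tilde H-H$ and $\chi(\xi)=e^{-\xi}-1+\xi\ge0$. Then $\xi(0)=0$ and
$$\dot\xi=p(\tilde x-x)+qs\xi-qs\chi(\xi).$$
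Multiply by $\mu/p$ and integrate, using $\dot\mu=-qs\mu$ and $\mu(L)=ps(L)$. Since $\tilde y(L)-y(L)=s(L)\big[\xi(L)-\chi(\xi(L))\big]$, we obtain
$$\tilde y(L)-y(L)=\int_0^L\mu(\tilde x-x)\,dt-s(L)\chi(\xi(L))-\frac qp\int_0^Ls\mu\chi(\xi)\,dt.\tag{7}$$
This proves (i). The inequality is strict unless $\xi\equiv0$, that is, unless $\tilde x=x$ a.e. Also $|\dot\xi|\le p|\tilde x-x|+q|\xi|$. By Gronwall's inequality, the last two terms of (7) are $O(p^2\|\tilde x-x\|_\infty^2)$, with a constant depending only on $q$ and $L$.

(ii) The set of policies is weak* compact. By Gronwall's inequality, $H$ depends continuously, in the uniform norm, on $t\mapsto\int_0^tx$. So $R$ is weak* continuous and an optimum exists.

Apply (7) to $\tilde{\boldsymbol x}$ for sufficiency, and to $\boldsymbol x+\eta(\tilde{\boldsymbol x}-\boldsymbol x)$ with $\eta\downarrow0$ for necessity. This shows that $\boldsymbol x$ is optimal if and only if
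$$\sum_v\int_0^L\mu_v(\tilde x_v-x_v)\,dt\le0\quad\text{for all policies }\tilde{\boldsymbol x}.\tag{8}$$
This is the stated pointwise condition. Uniqueness follows from the strictness in (i). The same argument gives existence and condition (8) within the policies of any fixed calendar. □

## Appendix B: Proofs in Section 4

By Lemma 1(ii) and continuity, $\mu_v=\lambda$ on $C_v$. The sets $C_v$ cover $[0,L]$, and $x_v=0$ a.e. outside $C_v$.

*Proof of Lemma 2:* The function $\lambda$ is a maximum of convex functions. Hence its right derivative $\dot\lambda$ is nondecreasing and a.e. differentiable. If two a.e. differentiable functions agree on a measurable set, their derivatives agree a.e. on that set. Applying this twice gives $\dot\lambda=\dot\mu_v<0$ and $\ddot\lambda=\ddot\mu_v$ a.e. on $C_v$. The claim follows from (3), with $\theta=-\ddot\lambda/\dot\lambda$. □

*Proof of Lemma 3:* Let $(a,b)$ be a pause of $w$. On this interval, $\mu_w$ is $q_w$-affine and $\mu_v$ is $q_w$-convex. So $f=\mu_v-\mu_w$ is $q_w$-convex. Since $a,b\in C_w$, we have $f(a),f(b)\le0$.

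Suppose that $t\in C_v\cap(a,b)$. Then $f(t)\ge0$, and convexity forces $f\equiv0$ on $[a,b]$. The rates then agree, so $q_v+p_vx_v=q_w$ a.e. on $(a,b)$. Thus $x_v=0$ a.e. there, contradicting $t\in C_v$.

A pause of $w$ is therefore an interval disjoint from $C_v$. If it meets a pause of $v$, it is contained in that pause. □

*Proof of Lemma 4:* The set $W$ is nonempty, and Lemma 3 gives $q_w<q_v$ for $w\in W$.

Suppose that (5) fails. For a.e. $t\in(a,b)$ we have $A(t)\subseteq W$, so Lemma 2 gives
$$\sum_{w\in A(t)}\frac{q_v-q_w}{p_w}<1=\sum_{w\in A(t)}\frac{\theta(t)-q_w}{p_w}.$$
Hence $\theta>q_v$ a.e. on $(a,b)$. Because $\dot\lambda$ is nondecreasing, the singular part of its derivative is nonnegative. So, as measures,
$$d\big(e^{q_vt}\dot\lambda\big)\ge e^{q_vt}(\theta-q_v)|\dot\lambda|\,dt.$$
Thus $\lambda$ is strictly $q_v$-convex on $[a,b]$. The function $\mu_v$ is $q_v$-affine there and equals $\lambda$ at both ends. This gives $\lambda<\mu_v$ inside, which is impossible. So (5) holds.

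Now suppose that $\alpha_w<a$ for all $w\in W$. Since $a\in C_v$ and $x_v=0$ a.e. on $(a,b)$, we have $x_v>0$ on a subset of $(\max_{w\in W}\alpha_w,\,a)$ of positive measure. For a.e. $t$ in this subset, $t\in C_v$ and $\theta(t)>q_v$. Each $w\in W$ satisfies $\alpha_w<t<\beta_w$, and by Lemma 3 it is not paused at $t$. Hence $W\subseteq A(t)$, and
$$1\ge\sum_{w\in W}x_w(t)=\sum_{w\in W}\frac{\theta(t)-q_w}{p_w}>\sum_{w\in W}\frac{q_v-q_w}{p_w}\ge1,$$
a contradiction. So some $w\in W$ has $\alpha_w\ge a$, and $\alpha_w<b$ by the definition of $W$. The same argument just to the right of $b$ gives a retirement in $(a,b]$. □

*Proof of Theorem 1:* (ii) The intervals $[a,b)$ associated with different pauses of $v$ are disjoint. By Lemma 4, each contains the launch of some $w$ with $q_w<q_v$. This gives the first claim, and (5) gives the second.

(i) Let $E$ be the set of all launches, retirements and endpoints of pauses. It is finite by (ii), and it contains $0$ and $L$. Between consecutive points of $E$, the set $A(t)$ is constant. Lemma 2 and $\sum_vx_v=1$ then give (6). On such an interval, $\mu_v=\lambda$ for all $v\in A$, so $q_vs_v=-\dot\lambda/\lambda$ does not depend on $v$.

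(iii) Let $G_d=(a_d,b_d)$, $d=1,\dots,D$, be the distinct inclusion-minimal intervals among all pauses. They are disjoint by Lemma 3, and we list them from left to right. Let $W_d$ be the set $W$ of Lemma 4 for $G_d$. Let $g_d$ be the number of contents that have a pause containing $G_d$. Every pause contains some $G_d$, so the total number $P$ of pauses is at most $\sum_dg_d$.

Fix $d$. For each $i<d$, choose a content retired in $(a_i,b_i]$. For each $i>d$, choose a content launched in $[a_i,b_i)$. Those of the first kind retire by $a_d$, and those of the second kind launch no earlier than $b_d$. These $D-1$ contents are therefore distinct, and none is promoted or paused during $G_d$. The members of $W_d$ have no pause containing $G_d$ either. Hence
$$g_d\le n-(D-1)-|W_d|.$$
Let $D_1$ be the number of indices with $|W_d|=1$. Summing gives
$$P\le D(n-D-1)+D_1\le D(n-D)\le\lfloor n^2/4\rfloor.$$

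If $W_d=\{w\}$, then $G_d\subseteq C_w$, and Lemma 4 forces $\alpha_w=a_d$ and $\beta_w=b_d$. So $D_1$ distinct contents have launches and retirements that are already endpoints of pauses. Consequently,
$$|E|\le2P+2(n-D_1)\le2(D+1)(n-D)\le2\lfloor(n+1)^2/4\rfloor.$$
The number of phases is at most $|E|-1$. □

*Proof of Theorem 2:* We construct a policy and its marginal rewards first, and recover the instance from them.

*Step 1: Recovering an instance.* Suppose that $\nu_v$ is positive, strictly decreasing with $\dot\nu_v<0$, and has rate $q_v+p_vx_v$. Suppose also that
$$p_v=q_v\,\frac{\nu_v(L)^2}{|\dot\nu_v(L)|},\qquad|\dot\nu_v(0)|\le q_v\nu_v(0).\tag{9}$$
Put $s_v=-\dot\nu_v/(q_v\nu_v)$. Differentiation gives $\dot s_v=-s_v(p_vx_v+q_v-q_vs_v)$. By (9), $s_v(0)\in(0,1]$ and $\nu_v(L)=p_vs_v(L)$. So $y_v=1-s_v$ solves (1) from an admissible initial state, and $\nu_v=\mu_v$. By Lemma 1(ii), it suffices to construct such functions so that each content is promoted only when its function is largest.

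*Step 2: The schedule.* Let $k=\lceil n/2\rceil$ and $D=\lfloor n/2\rfloor$. There are *fast* contents $1,\dots,k$, with $q_i=2+i/k$, and *slow* contents $w_1,\dots,w_D$, each with $p+q=1$.

In *mode $i$*, contents $1,\dots,i$ are promoted according to (6), and we write $\theta_i$ for their common rate. In *mode $w_d$*, only $w_d$ is promoted. The schedule consists of:

- an opening, with modes $1,2,\dots,k$;
- for each $d=1,\dots,D$, a cycle with modes $k-1,\dots,1,w_d,1,\dots,k-1,k$;
- a closing, with modes $k-1,\dots,1$.

It has $2k(D+1)-1=2\lfloor(n+1)^2/4\rfloor-1$ phases and $kD=\lfloor n^2/4\rfloor$ pauses. The opening phases, the closing phases, and the phases in modes $k$ and $w_d$ have a small length $\delta$. The other lengths are chosen in Step 4, and $L$ is the total length.

*Step 3: The fast coefficients.* Set $\nu_1(L)=1/4$, $\dot\nu_1(L)=-1/(16k)$ and $p_1=kq_1$. The function $\nu_1$ has rate $\theta_i$ in mode $i$ and rate $q_1$ in the modes $w_d$.

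For $i=2,\dots,k$ in turn, consider the last $i-1$ phases. There $\nu_1$ depends only on $p_1,\dots,p_{i-1}$. On this period, let $\nu_i$ have rate $q_i$ and be tangent to $\nu_1$ at the start of the period. Define $p_i$ by the equality in (9).

By induction, $p_i\to kq_i$ as $\delta\to0$. The limits satisfy $\sum_j1/p_j\le1/2$ and $\sum_j(3-q_j)/p_j\le1/2$. So each $\theta_i$ tends to a finite limit of at least $4$, whereas $q_k=3$. For small $\delta$, all the probabilities in (6) are therefore positive. Extend each $\nu_i$ backwards with its rate $q_i+p_ix_i$.

*Step 4: The pauses.* Within a cycle, let $J_i$ be the pause of content $i$. Thus $J_1$ is the phase in mode $w_d$, and $J_i$ consists of $J_{i-1}$ and the two adjacent phases in mode $i-1$. We choose $J_i$ given $J_{i-1}$.

Let $f$ be a function on the real line with $\dot f<0$, rate $q_{i-1}$ on $J_{i-1}$, and rate $\theta_{i-1}$ elsewhere. It is unique up to a positive factor and an additive constant, which do not affect what follows. Put $g=-e^{q_it}\dot f$. Then $\ln g$ has slope $q_i-q_{i-1}>0$ on $J_{i-1}$ and slope $q_i-\theta_{i-1}<0$ elsewhere. Hence $g(a)=g(b)$ for every interval $(a,b)\supset J_{i-1}$ of length
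$$b-a=\frac{\theta_{i-1}-q_{i-1}}{\theta_{i-1}-q_i}\,|J_{i-1}|.\tag{10}$$
Let $\tilde f$ have rate $q_i$ and be tangent to $f$ at $a$. Then
$$f(t)-\tilde f(t)=\int_a^t\big(g(a)-g(\tau)\big)e^{-q_i\tau}\,d\tau.$$

At $t=b$, this integral is negative when $(a,b)$ shares its left endpoint with $J_{i-1}$. It is positive when they share their right endpoint. So it vanishes at some strictly intermediate position, which we take as $J_i$. In that position, the integrand changes sign once, from positive to negative. Therefore $\tilde f\le f$ on $J_i$, with equal values and slopes at both ends.

Working backwards from the closing, we conclude that $\nu_i=\nu_{i-1}=\dots=\nu_1$ whenever $i$ is promoted, and that $\nu_i\le\nu_{i-1}$ on each $J_i$. Before the launch of $i$ and after its retirement, $\nu_1$ is $q_i$-convex and $\nu_i$ is a $q_i$-affine tangent to it. Hence $\nu_i\le\nu_1$ everywhere. By (10), $L=O(\delta)$.

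*Step 5: The slow contents.* Let $w=w_d$, and let $J_1=(a,b)$ be its phase. On $J_1$, let $\nu_w=c_0+c_1e^{-t}$, with constants chosen to match $\nu_1$ at $a$ and $b$. Then $c_1>0$. This function has rate $1<q_1$, so it is strictly $q_1$-concave, while $\nu_1$ is $q_1$-affine on $J_1$. Thus $\nu_w>\nu_1$ on $J_1$, with $\dot\nu_w(a)>\dot\nu_1(a)$ and $\dot\nu_w(b)<\dot\nu_1(b)$.

For $q\in(0,1)$, extend $\nu_w$ outside $J_1$ with rate $q$. Since $\nu_1$ is $q$-convex on $[0,L]$, the slope inequalities imply $\nu_w\le\nu_1$ outside $J_1$.

All rates are bounded, $L=O(\delta)$, and $\dot\nu_w=\dot\nu_1$ at some point of $J_1$. Hence, as $\delta\to0$, every $\nu_v$ tends to $1/4$ and every $\dot\nu_v$ tends to $-1/(16k)$, uniformly in $t$ and $q$. By the intermediate value theorem, the equation
$$1-q=q\,\nu_w(L)^2/|\dot\nu_w(L)|$$
has a solution $q_w\in(0,1)$, and this solution tends to $1/(k+1)$. Set $p_w=1-q_w$.

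For every content, $|\dot\nu_v(0)|/(q_v\nu_v(0))$ now tends to a limit of at most $(k+1)/(4k)\le1/2$. So (9) holds for small $\delta$.

The largest function is $\nu_{w_d}$ in mode $w_d$ and $\nu_1$ at all other times. By Step 1, the schedule is the unique optimal policy. Multiplying all coefficients by a common factor rescales the horizon to any prescribed $L$. □

## Appendix C: Proofs in Section 5

*Proof of Lemma 5:* Let $\bar{\boldsymbol x}$ be a best policy for $\mathcal T$. Condition (8) within the calendar gives $\sum_v\int\mu_v\bar x_v\,dt=B$. Lemma 1(i) with $\tilde x_v=0$ gives $\mathrm{OPT}_{\mathcal T}\ge B$. Taking instead the dynamic optimum for $\tilde{\boldsymbol x}$ gives
$$\mathrm{OPT}-\mathrm{OPT}_{\mathcal T}\le\int_0^L\lambda\,dt-B.$$
The right side is nonnegative. Dividing by $\mathrm{OPT}_{\mathcal T}\ge B$ proves the claim. □

*Proof of Lemma 6:* Apply (7) with the unpromoted trajectory as the base. There $s_v\equiv1$ and $\mu_v(t)=\delta c_ve^{-q_vt}$. The remainder is $O(\delta^2)$, uniformly over policies. □

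*Proof of Theorem 3:* Rescale time so that $L=1$ and $q_v\le z$, where $z$ is the original $\bar qL$. At the static optimum, fix $v$ and $t$, and let $\omega=q_vs_v(t)\in(0,z]$. Log-convexity gives $\mu_v(\tau)\ge\mu_v(t)e^{-\omega(\tau-t)}$ for all $\tau$. Integrating,
$$B\ge\int_0^1\mu_v\,d\tau\ge\frac{\mu_v(t)}{f_\omega(t)}.$$
So $\lambda(t)\le B\max_{\omega\le z}f_\omega(t)$, and Lemma 5 gives the upper bound.

For the lower bound, use Lemma 6 with kernels $f_\omega$, where $\omega$ runs over a finite grid in $(0,z]$. In the limit $\delta\to0$, every static policy earns $1$. The dynamic optimum earns the integral of the largest kernel, which tends to $\Gamma(z)$ as the grid is refined.

For small $z$, we have $f_\omega(t)=1+\omega(1/2-t)+O(z^2)$ uniformly, and this gives the expansion. In general,
$$0\le f_\omega(t)-\omega e^{-\omega t}\le\frac{\omega}{e^\omega-1}\le1.\tag{11}$$
The maximum of $\omega e^{-\omega t}$ over $\omega\le z$ is $ze^{-zt}$ for $t\le1/z$ and $1/(et)$ for $t\ge1/z$. For $z\ge1$, its integral over $[0,1]$ is $1-e^{-1}+e^{-1}\ln z$. □

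*Proof of Proposition 1:* Assume $L\ge2$, as the case $L=1$ follows directly from (11). For one content, write $s_t=s_{t-1}(1-px_t-q+qs_{t-1})$ and $F(x)=1-s_L$. Then
$$\mu_t:=\frac{\partial F}{\partial x_t}=ps_{t-1}\prod_{\tau>t}(1-px_\tau-q+2qs_{\tau-1}).$$
All factors are nonnegative and nonincreasing in every coordinate of $x$. So $F$ is nondecreasing, and for $x\le\tilde x$,
$$\nabla F(\tilde x)\cdot(\tilde x-x)\le F(\tilde x)-F(x)\le\nabla F(x)\cdot(\tilde x-x).$$

Evaluate the $\mu_{v,t}$ at the static optimum $\bar{\boldsymbol x}$, and let $B=\max_v\sum_t\mu_{v,t}$. The first-order condition and the left inequality, applied to $0\le\bar x_v$, give $\mathrm{STAT}\ge B$. Apply the right inequality to $\bar x_v$ and its coordinatewise maximum with the dynamic optimum. This gives
$$\mathrm{OPT}\le\mathrm{STAT}+\sum_t\max_v\mu_{v,t}.$$

For a constant probability $x$, put $c=1-px-q\ge1/2$ and $u=qs_{t-1}$. Then
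$$\frac{\mu_t}{\mu_{t+1}}=\frac{c}{c+u}+2u.$$
This ratio is nondecreasing in $u$ because $c\ge1/2$. It equals $1$ at $u=0$, and it is at most $1+u$ because $c+u\le1$. So $(\mu_t)$ is log-convex, with successive ratios in $[1,1+\bar q]$.

Let $z=L\ln(1+\bar q)$ and $P_\omega(t)=\int_{(t-1)/L}^{t/L}f_\omega$. This is the probability vector proportional to $e^{-\omega t/L}$. As in Theorem 3, $\mu_{v,t}\le B\max_{\omega\le z}P_\omega(t)$. So $\mathrm{OPT}/\mathrm{STAT}\le1+\Gamma_L$, where $\Gamma_L=\sum_t\max_{\omega\le z}P_\omega(t)$.

Conversely, if $y_0=0$, then $F(x)=p\sum_t(1+q)^{L-t}x_t+O(p^2)$. A fine grid of values $q\in(0,\bar q)$, with suitably scaled small values of $p$, gives ratios approaching $\Gamma_L$.

Finally, $\Gamma_L\le\Gamma(z)$. Since each $f_\omega$ is nonincreasing, (11) gives
$$\Gamma_L\ge\int_{1/L}^1\max_{\omega\le z}f_\omega\,dt\ge\Gamma(z)-\frac{z+1}{L}\ge\Gamma(z)-\frac32.\qquad\square$$

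*Proof of Theorem 4:* In parts (i) and (ii) we use the time variable $u=1+\bar qt\in[1,U]$, where $U=1+\bar qL\ge2$. This multiplies all integrals by the same constant.

(i) The windows have the form $[a,ca]$, with $c=e^h$. Take $\lambda$ and $B$ from Lemma 5. In each window, apply Jensen's inequality to the convex function $\mu_v$ that attains $\lambda$ at the midpoint. This shows that $B$ is at least the midpoint-rule approximation of $\int_1^U\lambda\,du$.

By Lemma 1(iii), $\lambda$ is positive, decreasing and convex in $u$, and $-\lambda'(1)\le\lambda(1)$. We can therefore write
$$\lambda(u)=\lambda(U)+\int_{(1,U]}(\tau-u)_+\,\pi(d\tau),$$
where $\pi$ is a nonnegative measure of mass $-\lambda'(1)$.

For the function $(\tau-u)_+$, the midpoint rule is exact outside the window $[a,ca]$ containing $\tau$. In that window, its error is $\frac12\min\{\tau-a,\,ca-\tau\}^2$. Averaging the two arguments with weights $c$ and $1$ gives
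$$\min\{\tau-a,\,ca-\tau\}\le\frac{c-1}{c+1}\,\tau\le\frac{h\tau}{2}.$$
Hence
$$\int_1^U\lambda\,du-B\le\frac{h^2}{8}\int\tau^2\,d\pi.\tag{12}$$

Put $\sigma=\tau-1$. We have $\tau^2\le4\sigma^2+4(1-\sigma)$, since the difference is $3(\sigma-1)^2$. Also,
$$\int(1-\sigma)\,d\pi=-\lambda'(1)-\lambda(1)+\lambda(U)\le\lambda(U),$$
and
$$\int_1^U\lambda\,du=\frac12\int\sigma^2\,d\pi+(U-1)\lambda(U).$$
Together these give $\int\tau^2\,d\pi\le8\int_1^U\lambda\,du$. By (12), $B\ge(1-h^2)\int_1^U\lambda\,du$, and Lemma 5 completes the proof.

(ii) Use Lemma 6 with kernels $\omega e^{1-\omega u}$, where $\omega$ runs over a fine grid in $[1/U,1]$. The corresponding imitative coefficients are $\omega\bar q\le\bar q$. The maximum over all $\omega\in[1/U,1]$ is $1/u$. So the limiting dynamic reward is arbitrarily close to $\ln U=rh$.

Substitute $\omega u=e^\sigma$. A constant allocation on $[a,ae^\eta]$ then earns at most
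$$\phi(\eta)=\max_{b\in\mathbb R}\int_b^{b+\eta}e^{1+\sigma-e^\sigma}\,d\sigma.$$
The integrand is unimodal, so the best interval is a superlevel set. Its level is $\phi'(\eta)$, which decreases in $\eta$. Hence $\phi$ is concave, with $\phi(0)=0$, and any policy with at most $r$ phases earns at most $r\phi(h)$.

Direct maximization gives
$$\phi(h)=e\,(1-e^{-h})\exp\Big(-\frac{h}{e^h-1}\Big).$$
Put $b=h/2$, and use the standard bounds $\ln(\sinh b/b)\le b^2/6$ and $b\coth b\ge1+b^2/3-b^4/45$. For $h\le1$,
$$\ln\frac{\phi(h)}{h}=1+\ln\frac{\sinh b}{b}-b\coth b\le-\frac{h^2}{24}+\frac{h^4}{720}\le-\frac{h^2}{25}.$$
Thus $\phi(h)/h<1-h^2/26$. The inequality is strict and the convergence in Lemma 6 is uniform. So a finite grid and a small $\delta$ give the required instance.

(iii) Rescale time so that each window has length one, and let $\omega=\min\{1,\bar qL/r\}$ in the original units. Use two contents with kernels $e^{-\omega(t-1/2)}$ and $e^{-\omega(t-1/2)/2}$.

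The kernels cross at $t=1/2$. On $[0,1]$ they differ by at least $e^{-1/2}\omega|t-1/2|/2$. Any constant allocation in the first window therefore loses at least $e^{-1/2}\omega/16$ against the dynamic optimum. No window gains against it. The dynamic reward is at most $e^{1/2}/2+2/\omega\le3/\omega$. So the relative loss is at least $e^{-1/2}\omega^2/48>\omega^2/80$, and Lemma 6 applies. □

*Proof of Corollary 1:* Sufficiency is Theorem 4(i), and the claim about equal windows is Theorem 4(iii).

For necessity, suppose first that $r<\Lambda$. Theorem 4(ii) with $\lceil\Lambda\rceil$ phases has $1/2\le h\le1$. It gives a loss of at least $1/104>\epsilon$, also for policies with only $r$ phases. So $r\ge\Lambda$, and Theorem 4(ii) then requires $(\Lambda/r)^2/26\le\epsilon$. □
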